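\documentclass{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsfonts,amsthm}
\usepackage{algorithm}
\usepackage{algorithmic}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\rate}{rate}

\begin{document}
\title{Decay rate versus dwell time in event-triggered boundary control of $2\times2$ semilinear hyperbolic systems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study how fast a piecewise constant boundary input can stabilize a $2\times2$ semilinear hyperbolic system with globally Lipschitz nonlinearities, given the exact model and state. A predictive event-triggered controller achieves global exponential stability at any prescribed rate, without Zeno behaviour. Under a uniform $L^1$ continuity condition on one source term, it has a dwell time $\Delta$ that is independent of the initial state. This condition cannot be omitted. For given speeds, Lipschitz constants and concave modulus of continuity $\Omega$, the best worst-case rate over all inputs with dwell time $\Delta$ is $T^{-1}\ln(1/\Omega(\Delta))+O(1)$ as $\Delta\to0$, where $T$ is the round-trip time. The controller attains this rate up to the $O(1)$ term. If the nonlinearities are differentiable at the origin, with a time-invariant linearization, a second controller gives superexponential convergence with inter-event times that tend to infinity. Without differentiability this can be impossible.
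\end{abstract}

\section{Introduction}

This paper concerns the boundary control system
\begin{align}
u_t(x,t)&=-\lambda^u(x)\,u_x(x,t)+f^u(w(x,t),x),\label{sys1}\\
v_t(x,t)&=\phantom{-}\lambda^v(x)\,v_x(x,t)+f^v(w(x,t),x),\\
u(0,t)&=g(v(0,t),t),\label{sys3}\\
v(1,t)&=U(t),\\
w(\cdot,0)&=w_0,\label{sys5}
\end{align}
for $x\in[0,1]$ and $t\ge0$, with state $w=(u,v)$. The input $U$ must be constant between update times $0=t_0<t_1<\cdots$. It has \emph{dwell time} $\Delta$ if $t_{k+1}-t_k\ge\Delta$ for all $k$.

Such equations describe pipelines, canals and road traffic \cite{bastin}. An input that varies freely can bring the state to rest within the time $T$ that a signal needs to cross the domain and return. Feedback laws that do so are obtained by backstepping for linear systems \cite{vazquez} and by prediction for semilinear ones \cite{SA}.

For piecewise constant inputs, most of the theory is linear. Event-triggered backstepping is developed in \cite{espitia18,espitia20,SRD}, global exponential stability in $L^2$ with a dwell time is shown in \cite{RD,SD}, and sampled-data backstepping is treated in \cite{davo}. For a scalar linear transport equation with non-local terms, Karafyllis and Krstic \cite{KK} obtain any decay rate by sampling fast enough. Their guaranteed rate grows logarithmically with the sampling frequency. The abstract results in \cite{WS,KM} allow small Lipschitz perturbations of a linear loop. For linear systems with bounded control operators, \cite{baloul} gives conditions for a dwell time independent of the data, and an example in which none is compatible with bounded trajectories.

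The closest work is by Strecker, Cantoni and Aamo \cite{SCA}, who treat (\ref{sys1})--(\ref{sys5}) with arbitrary Lipschitz constants. Their main result \cite[Theorem~7]{SCA} keeps the state in a ball of radius proportional to a threshold $\varepsilon$ for $t\ge T$, with a dwell time that depends on $\varepsilon$ and $\|w_0\|_\infty$. In \cite[Remark~8]{SCA} they observe that a state-dependent threshold would give exponential convergence, but they do not analyse its inter-event times.

We strengthen that theorem in three ways. Global Lipschitz continuity and exact knowledge of the model and state are assumed throughout.
\begin{enumerate}
\item Convergence to a ball is replaced by global exponential stability at any rate, without Zeno behaviour and with an overshoot bound that does not depend on the rate. Under the continuity condition (\ref{UC}) below, the dwell time is explicit and independent of $w_0$ (Theorem~\ref{thm:main}). The condition cannot be omitted (Theorem~\ref{thm:necessary}).
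\item For small dwell times, the resulting rate is optimal up to an additive constant, in the worst case over systems with a given concave modulus of continuity (Theorem~\ref{thm:sharp}). The converse covers every input with that dwell time, however it is generated.
\item For systems that are differentiable at the origin, with a time-invariant linearization, convergence can be made faster than every exponential while $t_{k+1}-t_k\to\infty$ (Theorem~\ref{thm:super}). For a system with the nonlinearity $|u|$, no input with a bounded average update frequency converges that fast (Theorem~\ref{thm:average}).
\end{enumerate}
We are not aware of earlier converse bounds of this kind for (\ref{sys1})--(\ref{sys5}).

Section~\ref{sec:prelim} states the assumptions and basic estimates. Section~\ref{sec:etc} presents the controller, and Section~\ref{sec:smooth} its refinement for differentiable systems. The converse results are proved by examples in Section~\ref{sec:examples}. Section~\ref{sec:conclusion} concludes.

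\section{Preliminaries}\label{sec:prelim}

\subsection{Assumptions}\label{sec:assumptions}
The standing assumptions are those of \cite{SCA}. The speeds are measurable and lie between two positive constants. The functions $f^u,f^v,g$ are measurable, and globally Lipschitz in the state uniformly in $x$ and $t$. They vanish when their state argument is zero. The initial state is bounded and measurable.

We fix Borel representatives of the data for which these bounds hold everywhere. Solutions are broad solutions \cite{bressan}: they satisfy the integrated equations along every characteristic. At the two corners the boundary conditions take precedence. We write $|\cdot|$ for the maximum norm on $\R^2$, $\|\cdot\|_\infty$ for the supremum norm, $r^+=\max\{r,0\}$ and $W=\|w_0\|_\infty$.

\subsection{Characteristic coordinates and determinate sets}
Let
\[
\tau^u(x)=\int_0^x\frac{dz}{\lambda^u(z)},\qquad \tau^v(x)=\int_x^1\frac{dz}{\lambda^v(z)},
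\]
and put $\tau=\tau^v(0)$ and $T=\tau+\tau^u(1)$. The following standard facts are taken from \cite[Appendix~A]{SA} and \cite[Lemma~2]{SCA}; see also \cite{bressan}.

\begin{lemma}\label{lem:det}
Each locally bounded input yields a unique locally bounded solution. The state $w(\cdot,t)$ determines $w(x,s)$ for $t\le s<t+\tau^v(x)$, and $u(x,t+\tau^v(x))$ for $0<x\le1$, independently of the input on $[t,\infty)$. For $t=0$ these values are bounded by $c_1W$, where $c_1\ge1$ depends only on the model.
\end{lemma}

As in \cite{SA}, we follow the state along the characteristics that carry the input. We also replace $x$ by $\xi=\tau^u(x)+\tau-\tau^v(x)$, which is an increasing bi-Lipschitz map of $[0,1]$ onto $[0,T]$. Define
\begin{gather*}
\bar w(\xi,t)=(\bar u,\bar v)(\xi,t)=w(x,t+\tau^v(x)),\\
y(t)=\bar v(0,t)=v(0,t+\tau),\quad \rho(t)=\sup_{0<\xi\le T}|\bar u(\xi,t)|,\\
F^u=\frac{\lambda^vf^u}{\lambda^u+\lambda^v},\qquad F^v=\frac{\lambda^uf^v}{\lambda^u+\lambda^v},
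\end{gather*}
and $G(y,t)=g(y,t+\tau)$. We regard $F^u,F^v$ as functions of $(w,\xi)$. Let $L>0$ be a Lipschitz constant in the state for both, and $l_g>0$ one for $G$. By Lemma~\ref{lem:det}, the profile $\bar u(\cdot,t)$ on $(0,T]$ can be predicted at time $t$, and $\rho(0)\le c_1W$.

The system becomes $\bar u_t+\bar u_\xi=F^u$, $\bar v_\xi=-F^v$. In integral form,
\begin{align}
\bar u(\xi,t)&=q(t-\xi)+\int_{(\xi-t)^+}^{\xi}\!\!F^u(\bar w(\eta,t-\xi+\eta),\eta)\,d\eta,\label{Iu}\\
\bar v(\xi,t)&=U(t)+\int_\xi^TF^v(\bar w(\eta,t),\eta)\,d\eta\label{Iv}\\
&=y(t)-\int_0^\xi F^v(\bar w(\eta,t),\eta)\,d\eta,\label{Iy}
\end{align}
where $q(r)=G(y(r),r)$ for $r\ge0$ and $q(r)=\bar u(-r,0)$ for $-T\le r<0$.

\begin{lemma}\label{lem:dep}
Let $\bar w$ be a solution. Suppose that a bounded Borel function $\bar w^\circ$ on $[0,T]\times[0,\ell]$ satisfies (\ref{Iu})--(\ref{Iv}) up to errors of size at most $\delta$, with the same $U$ and the same $q$ on $[-T,0)$. Then $|\bar w-\bar w^\circ|\le Ce^{C\ell}\delta$, where $C$ depends only on $L,l_g,T$.
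\end{lemma}
\begin{proof}
Let $(\tilde u,\tilde v)=\bar w-\bar w^\circ$ and $A(t)=\delta+\int_0^T|\tilde u(\xi,t)|\,d\xi$. Gronwall's inequality in (\ref{Iv}) gives $|\tilde v(\xi,t)|\le CA(t)$. Applied along the characteristic in (\ref{Iu}), it then gives
\[
|\tilde u(\xi,t)|\le C\Big(\delta+A(t-\xi)\one_{\xi\le t}+\int_0^tA\Big).
\]
Integration in $\xi$ yields $A(t)\le C(\delta+\int_0^tA)$, with a larger $C$. Hence $A(t)\le Ce^{Ct}\delta$, and the claim follows from the two pointwise bounds.
\end{proof}

The choice $\bar w^\circ=0$ shows that
\begin{equation}\label{growth}
\|\bar w(\cdot,t)\|_\infty\le Ce^{Ct}\max\Big\{\rho(0),\sup_{[0,t]}|U|\Big\}.
\end{equation}

\subsection{Sufficient condition for convergence}
The boundary value $y$ bounds the whole state. The next lemma is a quantitative version of \cite[Lemma~4]{SCA}. Put $c_2=e^{LT}\max\{1,l_g\}$.

\begin{lemma}\label{lem:side}
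For $t\ge s\ge0$,
\begin{equation}\label{side1}
|\bar w(\xi,t)|\le c_2\max\Big\{\rho(s)\one_{t-\xi<s},\sup_{[\max\{s,t-\xi\},t]}|y|\Big\}.
\end{equation}
Moreover, $\|\bar w(\cdot,t)\|_\infty$ and $\|w(\cdot,t)\|_\infty$ are both at most
\begin{equation}\label{side2}
c_2\max\Big\{c_1W\one_{t<T},\sup_{[(t-T)^+,t]}|y|\Big\}.
\end{equation}
\end{lemma}
\begin{proof}
After a time shift, $s=0$. The region
\[
\{(\eta,r):\eta\ge0,\ 0\le r\le t,\ r-\eta\ge t-\xi\}
\]
contains the integration paths in (\ref{Iu}) and (\ref{Iy}) of each of its points. Let $Z(\eta)$ be the supremum of $|\bar w|$ over the points of the region with first coordinate at most $\eta$, and let $Y$ be the maximum in (\ref{side1}). Then $Z(\eta)\le\max\{1,l_g\}Y+L\int_0^\eta Z$. Gronwall's inequality gives (\ref{side1}), and hence (\ref{side2}) for $\bar w$.

If $t<\tau^v(x)$, then $|w(x,t)|\le c_1W$. Otherwise $w(x,t)=\bar w(\xi,r)$ with $r=t-\tau^v(x)\in[0,t]$ and $r-\xi\ge t-T$, so (\ref{side1}) applies.
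\end{proof}

\subsection{Drift under a constant input}
For $R>0$ and $0\le h\le T$, let $\mu_R(h)$ be the supremum over $\eta\in[0,h]$ of
\[
\frac1R\int_0^{T-\eta}\sup_{|w|\le R}|F^v(w,\xi+\eta)-F^v(w,\xi)|\,d\xi .
\]
Put $\mu=\sup_{R>0}\mu_R$ and
\[
\omega_R(h)=2Lh+\mu_R(h),\qquad \omega(h)=2Lh+\mu(h).
\]

For fixed $R$ we always have $\omega_R(h)\to0$ as $h\to0$. Indeed, restricting $w$ to a finite $\epsilon$-net changes the integrand by at most $2L\epsilon$, and translation is continuous in $L^1$. Since $R\,\omega_R(h)$ is nondecreasing in $R$, the convergence is uniform for $R$ in compact subsets of $(0,\infty)$. Some of our results require uniformity over all $R$:
\begin{equation}\label{UC}
\lim_{h\to0}\mu(h)=0 .
\end{equation}

\begin{remark}\label{rem:UC}
Condition (\ref{UC}) holds if $f^v$ is a finite sum of terms $a_i(x)\phi_i(w)$, with $a_i\in L^\infty$, $\phi_i$ Lipschitz and $\phi_i(0)=0$. This includes every linear system. One has $\omega(h)=O(h)$ if the speeds have bounded variation and $|f^v(w,x)-f^v(w,x')|\le|w|\,|V(x)-V(x')|$ for a bounded monotone $V$. The numerical example in \cite{SCA} is of this kind.
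\end{remark}

The idea of comparing two predicted profiles along the characteristics of $u$ comes from the proof of \cite[Theorem~7]{SCA}. We need it with explicit dependence on the amplitude and on the coefficients.

\begin{lemma}\label{lem:drift}
Let $h\le T$. If $U$ is constant on $[t,t+h]$ and $|\bar w|\le R$ on $[0,T]\times[t,t+h]$, then
\begin{equation}\label{drift}
|y(t+h)-y(t)|\le e^{LT}R\,\omega_R(h).
\end{equation}
In particular, $y$ is continuous while the input is held.
\end{lemma}
\begin{proof}
For $0\le\xi\le T-h$, let $d(\xi)=\bar v(\xi+h,t+h)-\bar v(\xi,t)$ and $Z(\xi)=\max\{|d(\xi)|,LRh\}$. By (\ref{Iu}),
\[
|\bar u(\xi+h,t+h)-\bar u(\xi,t)|\le LRh,
\]
so $|\bar w(\xi+h,t+h)-\bar w(\xi,t)|\le Z(\xi)$. Since the input is constant, $|d(T-h)|\le LRh$. Therefore (\ref{Iv}) gives
\[
Z(\xi)\le LRh+R\mu_R(h)+L\int_\xi^{T-h}Z ,
\]
and so $|d(0)|\le e^{LT}R(Lh+\mu_R(h))$. Finally, $|y(t+h)-y(t)|\le|d(0)|+LRh$ by (\ref{Iy}).
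\end{proof}

\section{Event-triggered control}\label{sec:etc}

We keep the update rule of \cite{SA,SCA}, which resets $y$ to zero, and change the trigger. The threshold is proportional to a variable $m$ that decays at the desired rate $\sigma>0$. At each update, $m$ is raised if necessary to dominate the predicted profile. Internal variables in triggers go back to \cite{girard}, and exponentially discounted running maxima are also used in \cite{SD,baloul}. Put
\[
\gamma=e^{-\sigma T}/c_2,\qquad c_3=c_2^2e^{LT}.
\]
Starting from $t_0=0$ and $m(0^-)=0$, the following steps are repeated as long as $t_k<\infty$.

\begin{algorithm}[H]
\caption{Event-triggered control with decay rate $\sigma$}\label{alg}
\begin{algorithmic}[1]
\STATE Predict $\bar u(\cdot,t_k)$ and set $m(t_k)=\max\{m(t_k^-),\rho(t_k)\}$.
\STATE Solve $\bar v^*_\xi=-F^v((\bar u(\xi,t_k),\bar v^*),\xi)$ with $\bar v^*(0)=0$, and hold $U=\bar v^*(T)$ from time $t_k$ on.
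\STATE For $t>t_k$, let $m(t)=m(t_k)e^{-\sigma(t-t_k)}$. Compute $y(t)$ from (\ref{Iv}), using the predicted $\bar u(\cdot,t)$ and the held input.
\STATE Set $t_{k+1}=\inf\{t>t_k:|y(t)|>\gamma m(t)\}$, with $\inf\emptyset=\infty$.
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:main}
Let the assumptions of Section~\ref{sec:assumptions} hold, let $\sigma>0$, and apply Algorithm~\ref{alg} to (\ref{sys1})--(\ref{sys5}).

(i) For every $w_0$, each bounded time interval contains finitely many updates, and for all $t\ge0$,
\begin{align}
|v(0,t+\tau)|&\le c_1e^{-\sigma\max\{t,T\}}\|w_0\|_\infty,\label{decayy}\\
\|w(\cdot,t)\|_\infty&\le c_1c_2e^{-\sigma(t-T)^+}\|w_0\|_\infty.\label{decayw}
\end{align}

(ii) If $\Delta\in(0,T]$ satisfies
\begin{equation}\label{dwell}
c_3\,\omega(\Delta)\,e^{\sigma(T+\Delta)}\le1,
\end{equation}
then $t_{k+1}-t_k\ge\Delta$ for all $k$ and all $w_0$. Under (\ref{UC}), such a $\Delta$ exists for every $\sigma$.
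\end{theorem}
\begin{proof}
If $\rho(0)=0$, then $U=0$ and $\bar w=0$ by (\ref{growth}). No event occurs, and (\ref{side2}) gives the estimates. Assume now that $\rho(0)>0$, so that $m(t)\ge\rho(0)e^{-\sigma t}>0$. Uniqueness for the ODE in step~2 gives $y(t_k)=0$. By continuity of $y$ we have $t_{k+1}>t_k$, and $|y|\le\gamma m$ on $[t_k,t_{k+1})$.

We first show by induction on $k$ that
\begin{equation}\label{envelope}
m(t)\le c_1c_2We^{-\sigma(t-T)^+}.
\end{equation}
Suppose this holds on $[0,t_k)$. Then $|y(t)|\le c_1We^{-\sigma\max\{t,T\}}$ on $[0,t_k]$, and (\ref{side2}) gives $\rho(t_k)\le c_1c_2We^{-\sigma(t_k-T)^+}$. Thus (\ref{envelope}) holds at $t_k$. It persists on $[t_k,t_{k+1})$ because $m$ decays at rate $\sigma$ there. This proves (\ref{envelope}), (\ref{decayy}) and, by (\ref{side2}), (\ref{decayw}) for $t<\sup_kt_k$.

Next, suppose that $h=t_{k+1}-t_k\le T$, and consider the solution with the input held on the closed interval $[t_k,t_{k+1}]$. There $|y|\le m(t_k)$, and $\rho(t_k)\le m(t_k)$. By (\ref{side1}), $|\bar w|\le R_k:=c_2m(t_k)$. At the right endpoint, $|y|=\gamma m(t_k)e^{-\sigma h}$. Lemma~\ref{lem:drift} therefore gives $\gamma e^{-\sigma h}\le c_2e^{LT}\omega_{R_k}(h)$, that is,
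\begin{equation}\label{gap}
c_3\,\omega_{R_k}(h)\,e^{\sigma(T+h)}\ge1 .
\end{equation}
For $t_k\le t^*$, the numbers $R_k$ lie in $[c_2\rho(0)e^{-\sigma t^*},c_1c_2^2W]$, where $\omega_R(h)\to0$ uniformly. So (\ref{gap}) bounds these inter-event times away from zero, which completes (i). Since $\omega_{R_k}\le\omega$ and $\omega$ is nondecreasing, (\ref{gap}) and (\ref{dwell}) exclude $h<\Delta$. This proves (ii).
\end{proof}

A prescribed dwell time $\Delta\le T$ with $c_3\omega(\Delta)<1$ thus permits the rate
\begin{equation}\label{sigmaDelta}
\sigma=\frac1{T+\Delta}\ln\frac1{c_3\,\omega(\Delta)} .
\end{equation}
If $\omega(h)=O(h)$, this equals $T^{-1}\ln(1/\Delta)+O(1)$. Inequality (\ref{dwell}) is a semilinear counterpart of \cite[(2.19)]{KK}.

\begin{remark}[Early and periodic updates]\label{rem:early}
The proof of (i) remains valid if further updates are inserted, finitely many in each bounded interval. Inequality (\ref{gap}) then holds for the intervals of length at most $T$ that are ended by the trigger. Under (\ref{dwell}), periodic updates with period $\Delta$ therefore give (\ref{decayw}) without any monitoring.
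\end{remark}

An absolute tolerance can be imposed as well. The case $\varepsilon_0=\varepsilon$ below recovers \cite[Theorem~7]{SCA}. The case $\varepsilon_0=0$ adds exponential convergence to its bounds.

\begin{corollary}
Let $\varepsilon>0$ and $0\le\varepsilon_0\le\varepsilon$. Replace the threshold in step~4 by $\min\{\varepsilon,\max\{\varepsilon_0,\gamma m(t)\}\}$. Then there is no Zeno behaviour, $|v(0,t)|\le\varepsilon$ for $t\ge\tau$, $\|w(\cdot,t)\|_\infty\le c_2\varepsilon$ for $t\ge T$, and
\begin{equation}\label{clipped}
\|w(\cdot,t)\|_\infty\le c_2\max\{\varepsilon_0,c_1We^{-\sigma(t-T)^+}\}.
\end{equation}
If $\varepsilon_0>0$ or (\ref{UC}) holds, there is a dwell time that depends on $w_0$ only through $W$.
\end{corollary}
\begin{proof}
The bounds involving $\varepsilon$ follow from $|y|\le\varepsilon$ and (\ref{side2}), which also gives $|\bar w|\le R:=c_2\max\{\varepsilon,c_1W\}$. The induction for (\ref{envelope}) now bounds $m$ by the right side of (\ref{clipped}), and (\ref{clipped}) follows as before.

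Consider an inter-event time $h\le T$. If $\varepsilon_0>0$, then (\ref{drift}) gives $e^{LT}R\,\omega_R(h)\ge\varepsilon_0$. If $\varepsilon_0=0$, the threshold at the event is $\varepsilon$ or $\gamma m$. In the first case $e^{LT}R\,\omega_R(h)\ge\varepsilon$, and in the second (\ref{gap}) holds. These inequalities bound $h$ from below as in Theorem~\ref{thm:main}.
\end{proof}

\subsection{Superexponential convergence for differentiable systems}\label{sec:smooth}
Call the system \emph{differentiable at the origin} if $f^u(\cdot,x)$ and $f^v(\cdot,x)$ are differentiable at $0$ for almost every $x$, and there is a constant $g_0$ with $\sup_t|g(v,t)-g_0v|=o(|v|)$ as $v\to0$. For such systems, frequent updates are needed only during a transient.

\begin{theorem}\label{thm:super}
Let the system satisfy the assumptions of Section~\ref{sec:assumptions} and be differentiable at the origin. For every $\sigma>0$ there are a constant $M$ and a causal controller with piecewise constant input such that, for every $w_0$:
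\begin{enumerate}
\item $\|w(\cdot,t)\|_\infty\le Me^{-\sigma t}\|w_0\|_\infty$ for all $t\ge0$;
\item $e^{\nu t}\|w(\cdot,t)\|_\infty\to0$ as $t\to\infty$, for every $\nu>0$;
\item there are finitely many updates, or $t_{k+1}-t_k\to\infty$.
\end{enumerate}
If (\ref{UC}) also holds, the input has a dwell time independent of $w_0$.
\end{theorem}

The idea is to cancel finitely many modes of the linearization with a few long steps. Controlling finitely many modes at a non-pathological sampling period is a classical linear technique \cite{LRT,logemann}. Reductions to an integral delay equation, as in step~1 below, are also used in \cite{KK}.

\begin{lemma}\label{lem:block}
Let the system be differentiable at the origin. For each integer $j\ge1$ there are $H_j\ge\max\{j,T\}$, a positive integer multiple $\ell_j$ of $H_j$, and constants $M_j\ge1$, $r_j>0$ with the following property. If $\rho(s)\le r_j$, there is an input on $[s,s+\ell_j)$, linear in $\bar u(\cdot,s)$ and constant on consecutive intervals of length $H_j$, such that
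\[
\sup_{[s,s+\ell_j)}|y|\le M_j\rho(s),\qquad \rho(s+\ell_j)\le e^{-j\ell_j}\rho(s).
\]
\end{lemma}
\begin{proof}
The hypotheses are uniform in time, so take $s=0$ and write $\rho=\rho(0)$. Constants $C$ may depend on the model and on $j$, but not on the initial profile. Steps~1 and~2 concern the linearized system, which is time-invariant and has the same Lipschitz constants.

\emph{Step 1: a convolution equation.} Write $\partial_wF^v(0,\xi)=(a_1(\xi),a_2(\xi))$ and $\kappa=\exp(-\int_0^Ta_2)>0$. Variation of constants gives
\begin{equation}\label{voc}
U(t)=\kappa y(t)-\int_0^Te^{-\int_\xi^Ta_2}a_1(\xi)\bar u(\xi,t)\,d\xi .
\end{equation}
Let $t\ge T$. On the triangle $\{(\xi,r):\xi\ge0,\ t-T+\xi\le r\le t\}$, (\ref{Iu}) and (\ref{Iy}) are linear Volterra equations in $\xi$. Picard iteration solves them uniquely for any bounded Borel $y$ on $[t-T,t]$. Set
\[
I(\xi)=\int_{t-T+\xi}^t\big(|\bar u(\xi,r)|+|\bar v(\xi,r)|\big)\,dr .
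\]
Integrating the two equations gives $I(\xi)\le I(0)+2L\int_0^\xi I$ and
\[
\int_0^T|\bar u(\xi,t)|\,d\xi\le I(0)+L\int_0^TI\le C\int_{t-T}^t|y| .
\]
So the integral in (\ref{voc}) is a linear functional of $y(t-\cdot)$ that is bounded on $L^1(0,T)$ and independent of $t$. By duality there is $K\in L^\infty(0,T)$ with
\begin{equation}\label{conv}
\kappa y(t)+\int_0^{\min\{t,T\}}\!K(r)y(t-r)\,dr=U(t)+\phi(t),
\end{equation}
where $\phi(t)=0$ for $t\ge T$. For $t<T$, (\ref{conv}) defines $\phi$. We take $U=0$ on $[0,T)$. Then $\phi$ is linear in the initial profile, and $|\phi|\le C\rho$ by (\ref{growth}).

\emph{Step 2: cancellation of slow modes.} Let hats denote Laplace transforms. The entire function $D=\kappa+\hat K$ tends to $\kappa$ at infinity in every right half-plane, by the Riemann--Lebesgue lemma. Choose $\beta>j$ such that $D$ has no zero with real part $-\beta$. In $\Pi=\{\operatorname{Re}z>-\beta\}$ it has finitely many distinct zeros $z_i$, of total multiplicity $n$.

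Choose $H\ge\max\{j,T\}$ such that the numbers $e^{-z_iH}$ are distinct and $B(z)=\int_0^He^{-zt}dt$ is nonzero at each $z_i$. These requirements exclude only countably many $H$. For a polynomial $P(\zeta)=\sum_{l=0}^{n-1}p_l\zeta^l$, let $U=p_l$ on $[(l+1)H,(l+2)H)$ and $U=0$ elsewhere. Then
\[
\hat U(z)=B(z)e^{-zH}P(e^{-zH}).
\]
The map $z\mapsto e^{-zH}$ is locally biholomorphic. Hermite interpolation therefore gives a unique $P$ for which $\hat U+\hat\phi$ vanishes at each $z_i$ to at least the order of $D$. By conjugate symmetry, $P$ is real. Its coefficients are linear in $\phi$ and bounded by $C\rho$. If $n=0$, we take $U=0$.

The function $U+\phi$ is bounded by $C\rho$ and supported in a fixed interval. Hence its transform has norm at most $C\rho$ in both Hardy spaces $\mathcal H^2(\Pi)$ and $\mathcal H^\infty(\Pi)$. The quotient $(\hat U+\hat\phi)/D$ is holomorphic in $\Pi$. Outside fixed small discs around the $z_i$, the function $1/D$ is bounded. Inside them, the quotient is at most $C\rho$ by the maximum principle. So the quotient has $\mathcal H^2(\Pi)$ norm at most $C\rho$.

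By (\ref{growth}) and (\ref{conv}), this quotient equals $\hat y$ for large $\operatorname{Re}z$. The Paley--Wiener theorem gives $\|e^{\beta t}y\|_{L^2(0,\infty)}\le C\rho$. The Cauchy--Schwarz inequality in (\ref{conv}) then yields $|y(t)|\le Ce^{-\beta t}\rho$. By (\ref{side1}), the solution $\bar w^\circ$ of the linearized system satisfies
\[
\|\bar w^\circ(\cdot,t)\|_\infty\le C_0e^{-\beta t}\rho
\]
for a constant $C_0$. Take a positive integer multiple $\ell$ of $H$ with $C_0e^{-\beta\ell}\le\frac12e^{-j\ell}$.

\emph{Step 3: the nonlinear system.} For $F=F^u$ and $F=F^v$, the function
\[
\xi\mapsto R^{-1}\sup_{|w|\le R}|F(w,\xi)-\partial_wF(0,\xi)w|
\]
is at most $2L$ and tends to zero almost everywhere as $R\to0$. Its integral therefore tends to zero. Together with the hypothesis on $g$, this shows that $\bar w^\circ$ satisfies the nonlinear equations (\ref{Iu})--(\ref{Iv}) up to errors $o(\rho)$, uniformly in the initial profile.

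Apply the input of step~2 to the nonlinear system. By Lemma~\ref{lem:dep}, $|\bar w-\bar w^\circ|\le\frac12e^{-j\ell}\rho$ on $[0,T]\times[0,\ell]$ whenever $\rho\le r_j$, for some $r_j>0$. The claim follows with $H_j=H$, $\ell_j=\ell$ and $M_j=C_0+1$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:super}]
Decrease the radii so that $r_j\le(M_je^{j\ell_j})^{-2}$. In particular $r_j\to0$. Fix an integer $j_0\ge2\sigma$. If $\rho=0$ at an update time, we set $U=0$ from then on, and $\bar w$ remains zero.

First run Algorithm~\ref{alg} with rate $2\sigma$, forcing an update whenever the input has been held for time $T$ (Remark~\ref{rem:early}). Stop at the first update time at which $\rho\le r_{j_0}\min\{1,W\}$. Such a time exists by (\ref{envelope}).

From then on, concatenate the blocks of Lemma~\ref{lem:block}. At the start $s$ of each block, use the largest $j$ with $\rho(s)\le r_j\min\{1,W\}$. Each block contracts $\rho$ by the factor $e^{-j\ell_j}\le e^{-1}$. Hence $j\ge j_0$ in every block, and $j\to\infty$ along the blocks. Since $H_j\ge\max\{j,T\}$, this proves 3). With Theorem~\ref{thm:main}(ii) it also proves the last assertion.

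Within a block, $\rho(s)\le r_jW$ implies
\begin{equation}\label{inblock}
|y(t)|\le M_j\rho(s)\le e^{-j(t-s)}\sqrt{W\rho(s)} .
\end{equation}
At every block start, $\rho(s)\le c_1c_2We^{-2\sigma(s-T)}$, by (\ref{envelope}) and $j\ge2\sigma$. So $|y(t)|\le c_1c_2We^{-\sigma(t-T)}$ in both phases, and (\ref{side2}) gives 1) with $M=c_1c_2^2e^{2\sigma T}$.

Given $\nu>0$, all but finitely many blocks have $j\ge2\nu$. Thus $\rho(s)=O(e^{-2\nu s})$ at block starts, and (\ref{inblock}) gives $y(t)=O(e^{-\nu t})$. As $\nu$ is arbitrary, (\ref{side2}) proves 2).
\end{proof}

\section{Examples and optimality}\label{sec:examples}

We now construct systems that limit the performance of every controller. The speeds are arbitrary and fixed. The decay rate of a trajectory is
\[
\rate(w)=-\limsup_{t\to\infty}t^{-1}\ln\|w(\cdot,t)\|_\infty .
\]
Since $|y(t)|\le\|w(\cdot,t+\tau)\|_\infty$, it suffices to bound $y$ from below.

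In all examples $F^u=0$, $F^v=F^v(u,\xi)$, and $G(y,t)$ is defined for all real $t$. These data determine $f^u$, $f^v$ and $g$. For $R>0$, the functions
\begin{align*}
\bar u(\xi,t)&=G(R,t-\xi),\\
\bar v(\xi,t)&=R-\int_0^\xi F^v(\bar u(\eta,t),\eta)\,d\eta
\end{align*}
define a solution of (\ref{sys1})--(\ref{sys3}). Let $w_0^R(x)=\bar w(\xi(x),-\tau^v(x))$ be its initial state. Then $\|w_0^R\|_\infty\le c_2R$. By Lemma~\ref{lem:det}, every trajectory from $w_0^R$ has $\bar u(\xi,0)=G(R,-\xi)$ for $\xi>0$. With the convention $y=R$ on $[-T,0)$, it therefore satisfies
\begin{equation}\label{IDE}
y(t)=U(t)+\int_0^TF^v\big(G(y(t-\xi),t-\xi),\xi\big)\,d\xi
\end{equation}
for $t\ge0$.

\subsection{Optimal rate for a given dwell time}
Let $\Omega$ be continuous, nondecreasing and concave on $[0,T]$, with $\Omega(0)=0<\Omega(T)$. Fix $L,l_g>0$, and let $\mathcal P$ be the class of systems with these Lipschitz constants and $\mu\le\Omega$. Define
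\[
\sigma^*(\Delta)=\inf_{\mathcal P}\ \inf_{w_0}\ \sup_U\ \rate(w),
\]
where $U$ ranges over all inputs with dwell time $\Delta$.

\begin{theorem}\label{thm:sharp}
As $\Delta\to0$,
\[
\sigma^*(\Delta)=\frac1T\ln\frac1{\Omega(\Delta)}+O(1).
\]
Algorithm~\ref{alg} guarantees this rate, up to the $O(1)$ term, with dwell time $\Delta$ for all systems in $\mathcal P$ and all $w_0$.
\end{theorem}

For example, $\Omega(h)=h^b$ with $0<b\le1$ gives $\sigma^*(\Delta)=(b/T)\ln(1/\Delta)+O(1)$. The converse rests on an oscillation that reproduces itself and is orthogonal to constant inputs. Let $S_n(t)$ be the sign of $\sin(2\pi nt/T)$, with value $1$ at the zeros.

\begin{lemma}\label{lem:res}
Let $2\le d<n$ be integers, $p=T/n$, $\nu=2\pi/p$ and $a>0$. Suppose that $y$ is locally bounded and, for $t\ge0$,
\begin{multline}\label{res}
y(t)=U(t)+e(t)\\
+a\int_{T-(d+1)p}^T\cos(\nu\xi)\,S_n(t-\xi)\,|y(t-\xi)|\,d\xi,
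\end{multline}
with $|e|\le\bar e$. Put $J_i=\int_{ip}^{(i+1)p}|y(t)\sin\nu t|\,dt$. If $i\ge0$ and $U$ is constant on $(ip,(i+1)p)$, then
\begin{equation}\label{rec}
J_i\ge\frac{ap}2\sum_{l=i-n+1}^{i-n+d}J_l-p\bar e .
\end{equation}
\end{lemma}
\begin{proof}
Multiply (\ref{res}) by $\sin\nu t$ and integrate over $[ip,(i+1)p]$. The input drops out. With $s=t-\xi$, Fubini's theorem turns the last term into
\[
a\int S_n(s)|y(s)|\int_{I_s}\cos\nu(t-s)\,\sin\nu t\,dt\,ds,
\]
where $I_s=[ip,(i+1)p]\cap[s+T-(d+1)p,\,s+T]$. The inner integrand equals $\frac12\sin\nu s+\frac12\sin\nu(2t-s)$. Each endpoint of a nonempty $I_s$ lies in $p\Z$ or in $s+p\Z$, and at such points $\cos\nu(2t-s)=\cos\nu s$. So the second summand integrates to zero, and
\[
J_i\ge\frac a2\int|y(s)\sin\nu s|\,|I_s|\,ds-p\bar e .
\]
Finally, $|I_s|=p$ for $(i-n+1)p\le s\le(i-n+d+1)p$.
\end{proof}

Call an index $i$ \emph{free} if $i<0$ or there is no update in $(ip,(i+1)p)$. If $U$ has dwell time $\Delta\ge2p$, at least one of any two consecutive indices is free. There are then infinitely many free $i\ge0$, and the sum in (\ref{rec}) contains at least $d/3$ free indices.

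\begin{proof}[Proof of Theorem~\ref{thm:sharp}]
Let $\alpha=\Omega(T)/T$. Concavity gives $\Omega(\Delta)\ge\alpha\Delta$. Hence $\omega(\Delta)\le(1+2L/\alpha)\Omega(\Delta)$ on $\mathcal P$, and $\Delta\ln(1/\Omega(\Delta))\to0$. The lower bound and the claim about Algorithm~\ref{alg} now follow from (\ref{sigmaDelta}).

For the upper bound, let $\Delta\le T$ and set
\[
n=\Big\lceil\frac{2T}\Delta\Big\rceil,\quad p=\frac Tn,\quad d=\Big\lceil\frac{\Omega(\Delta)}{\alpha p}\Big\rceil,\quad\delta=(d+1)p .
\]
Then $\Delta/3\le p\le\Delta/2$, $d\ge2$ and $\delta\le2\Omega(\Delta)/\alpha$. For small $\Delta$ we have $\delta\le T/2$, and so $d<n$. With $a_0=\min\{L,\alpha/30\}$, take
\begin{gather*}
G(y,t)=l_gS_n(t)|y|,\qquad F^v(u,\xi)=K(\xi)u,\\
K(\xi)=a_0\cos(2\pi\xi/p)\one_{[T-\delta,T]}(\xi).
\end{gather*}
The function $K$ has $L^1$ norm at most $a_0\delta$ and total variation at most $5a_0\delta/p$. Therefore
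\[
\mu(h)\le15a_0\delta\min\{1,h/\Delta\}\le\Omega(\Delta)\min\{1,h/\Delta\}.
\]
The right side is at most $\Omega(h)$ by concavity and monotonicity, so the system belongs to $\mathcal P$.

Start from $w_0^1$ and let $U$ have dwell time $\Delta$. Then (\ref{IDE}) is (\ref{res}) with $a=a_0l_g$ and $e=0$, and $J_l=2p/\pi$ for $-n\le l<0$. Put $\theta=a\Omega(\Delta)/(6\alpha)$. Then $\theta\le apd/6$, and $\theta\le1$ for small $\Delta$. By (\ref{rec}), for each free $i\ge0$ there is a free $l$ with $-n<l\le i-(n-d)$ and $J_i\ge\theta J_l$. Induction gives
\[
J_i\ge(2p/\pi)\,\theta^{1+\lfloor i/(n-d)\rfloor}
\]
for all free $i\ge0$. Since $(n-d)p\ge T-\delta$,
\[
\rate(w)\le\frac1{T-\delta}\ln\frac{6\alpha}{a\,\Omega(\Delta)} .
\]
This is the required bound, because $\delta\ln(1/\Omega(\Delta))\to0$.
\end{proof}

\subsection{The continuity condition cannot be omitted}
Placing faster oscillations at smaller amplitudes gives one system that defeats every fixed dwell time.

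\begin{theorem}\label{thm:necessary}
There is a system satisfying the assumptions of Section~\ref{sec:assumptions} with the following property. For all $M,\Delta>0$ there are arbitrarily small $w_0$ for which no input with dwell time $\Delta$ achieves both $\sup_t\|w(\cdot,t)\|_\infty\le M\|w_0\|_\infty$ and $\|w(\cdot,t)\|_\infty\to0$.
\end{theorem}
\begin{proof}
For $n\ge3$ let $R_n=4^{-n^2}$. Let $\chi_n$ be the continuous function that equals $1$ on $[R_n/n,nR_n]$, vanishes outside $[R_n/(2n),2nR_n]$, and is affine on the two remaining intervals. The supports are disjoint, and $r\mapsto r\chi_n(r)$ has Lipschitz constant at most $3$. With $a=24/T$, define
\begin{align*}
G(y,t)&=|y|\sum_n\chi_n(|y|)S_n(t),\\
F^v(u,\xi)&=au\sum_n\chi_n(|u|)\cos(2\pi n\xi/T).
\end{align*}
The standing assumptions hold with $l_g=3$ and $L=3a$.

Take any $n\ge\max\{76,c_2M,2T/\Delta\}$ and start from $w_0^{R_n}$. Suppose that $U$ has dwell time $\Delta$ and the bound with $M$ holds. Then $|y|\le nR_n$. Where $|y(t-\xi)|\ge R_n/n$, the integrand of (\ref{IDE}) equals
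\[
a\cos(2\pi n\xi/T)\,S_n(t-\xi)\,|y(t-\xi)| .
\]
Elsewhere, both expressions are bounded by $aR_n/n$. Hence (\ref{res}) holds with $d=n-1$ and $\bar e=48R_n/n$.

For $-n\le l<0$ we have $J_l=J_*:=2pR_n/\pi$. Also $apd/6\ge2$, and $p\bar e\le J_*$ because $n\ge24\pi$. Induction in (\ref{rec}) gives $J_i\ge2J_*-p\bar e\ge J_*$ for all free $i\ge0$. So $y$ does not tend to zero.
\end{proof}

\subsection{A time-invariant example}
The system used for Theorem~\ref{thm:sharp} depends on $\Delta$ and has a time-dependent boundary condition. For a linear modulus, the same leading term is forced by a single time-invariant system, even if updates may come in bursts. Let $N(t)$ be the number of updates in $(0,t]$.

\begin{theorem}\label{thm:average}
Let $F^u=0$, $F^v=(T-\xi)|u|$, $g(v,t)=v$ and $w_0=w_0^1$. If $\limsup_{t\to\infty}N(t)/t\le1/\Delta$, then for every $\delta\in(0,T/2]$,
\begin{equation}\label{avg}
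\rate(w)\le\frac1{T-\delta}\ln\frac{(4+2T\delta)(1+\delta/\Delta)}{\delta^2}.
\end{equation}
In particular, the rate is finite. As $\Delta\to0$, it is at most $T^{-1}\big(\ln\frac1\Delta+\ln\ln\frac1\Delta\big)+O(1)$.
\end{theorem}
\begin{proof}
By (\ref{IDE}), between updates $y$ is Lipschitz on bounded intervals, and
\[
y'(t)=T|y(t)|-\int_{t-T}^t|y|
\]
almost everywhere. Put $T_\delta=T-\delta\ge\delta$ and $Q(s)=\int_s^{s+\delta}|y|$. For $s\ge0$, the $n(s)$ updates in $(s,s+\delta)$ divide this interval into $n(s)+1$ pieces. On each piece $I$ we have $y'\le T|y|-Q(s-T_\delta)$. Multiply by the distance to $\partial I$ and integrate by parts to get
\[
\tfrac14|I|^2Q(s-T_\delta)\le(1+T\delta/2)\int_I|y| .
\]
Summing over the pieces, with $\sum|I|^2\ge\delta^2/(1+n(s))$, gives
\[
Q(s)\ge\frac{\theta\,Q(s-T_\delta)}{1+n(s)},\qquad\theta=\frac{\delta^2}{4+2T\delta}.
\]
On $[-T_\delta,0)$ we have $Q(s)\ge\min\{\delta,-s\}$, so $\ln Q$ is locally integrable on $[-T_\delta,\infty)$. Take logarithms and integrate over $[0,t]$. Since $\int_0^tn(s)\,ds\le\delta N(t+\delta)$, Jensen's inequality yields
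\[
\int_{t-T_\delta}^t\ln Q\ge\int_{-T_\delta}^0\ln Q+t\ln\frac{\theta}{1+\delta N(t+\delta)/t}.
\]
The left side is at most $T_\delta\ln\big(\delta\sup_{[t-T_\delta,t+\delta]}|y|\big)$. Dividing by $T_\delta t$ and letting $t\to\infty$ proves (\ref{avg}). The last assertion follows with $\delta=T/\ln(1/\Delta)$.
\end{proof}

This system has $\mu(h)\le Th$, so Algorithm~\ref{alg} guarantees the rate $T^{-1}\ln(1/\Delta)-O(1)$ for it. The example also shows that differentiability cannot be dropped from Theorem~\ref{thm:super}.

\section{Conclusion}\label{sec:conclusion}
With a decaying threshold, the predictive event-triggered controller stabilizes globally Lipschitz $2\times2$ semilinear systems at any exponential rate. Under (\ref{UC}) its dwell time is independent of the initial state. For small dwell times, no other piecewise constant input improves its worst-case rate over the class $\mathcal P$ by more than a constant. Systems that are differentiable at the origin escape this limit and admit superexponential convergence with ever rarer updates.

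All results assume exact predictions, and robustness to model and measurement errors remains to be studied. We have not determined the bounded term in Theorem~\ref{thm:sharp}, and Theorem~\ref{thm:super} gives no explicit superexponential envelope.

\begin{thebibliography}{99}
\bibitem{bastin} G. Bastin and J.-M. Coron, \emph{Stability and Boundary Stabilization of 1-D Hyperbolic Systems}. Birkh\"auser, 2016.
\bibitem{vazquez} R. Vazquez, M. Krstic, and J.-M. Coron, ``Backstepping boundary stabilization and state estimation of a $2\times2$ linear hyperbolic system,'' in \emph{Proc. IEEE CDC-ECC}, 2011, pp. 4937--4942.
\bibitem{SA} T. Strecker and O. M. Aamo, ``Output feedback boundary control of $2\times2$ semilinear hyperbolic systems,'' \emph{Automatica}, vol. 83, 2017.
\bibitem{espitia18} N. Espitia, A. Girard, N. Marchand, and C. Prieur, ``Event-based boundary control of a linear $2\times2$ hyperbolic system via backstepping approach,'' \emph{IEEE Trans. Autom. Control}, vol. 63, 2018.
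\bibitem{espitia20} N. Espitia, ``Observer-based event-triggered boundary control of a linear $2\times2$ hyperbolic systems,'' \emph{Syst. Control Lett.}, vol. 138, 104668, 2020.
\bibitem{SRD} E. Somathilake, B. Rathnayake, and M. Diagne, ``Output feedback periodic event-triggered and self-triggered boundary control of coupled $2\times2$ linear hyperbolic PDEs,'' \emph{Automatica}, vol. 179, 112433, 2025.
\bibitem{RD} B. Rathnayake and M. Diagne, ``Global exponential stabilization of $2\times2$ linear hyperbolic PDEs via dynamic event-triggered backstepping control,'' \emph{Automatica}, vol. 183, 112617, 2026.
\bibitem{SD} E. Somathilake and M. Diagne, ``Observer-based performance-barrier event-triggered control of $2\times2$ linear hyperbolic PDEs,'' arXiv:2604.02508, 2026.
\bibitem{davo} M. A. Dav\'o, D. Bresch-Pietri, C. Prieur, and F. Di Meglio, ``Stability analysis of a $2\times2$ linear hyperbolic system with a sampled-data controller via backstepping method and looped-functionals,'' \emph{IEEE Trans. Autom. Control}, vol. 64, 2019.
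\bibitem{KK} I. Karafyllis and M. Krstic, ``Sampled-data boundary feedback control of 1-D hyperbolic PDEs with non-local terms,'' arXiv:1702.08661, 2017.
\bibitem{WS} M. Wakaiki and H. Sano, ``Stability analysis of infinite-dimensional event-triggered and self-triggered control systems with Lipschitz perturbations,'' arXiv:1911.12916, 2019.
\bibitem{KM} R. Katz and A. Mironchenko, ``Sampled-data and event-triggered control of globally Lipschitz infinite-dimensional systems,'' arXiv:2503.23884, 2025.
\bibitem{baloul} N. Baloul, L. Baudouin, S. Ervedoza, T. Liard, and P. Lissy, ``Observer-based event-triggered control of infinite-dimensional linear systems,'' arXiv:2610.37069, 2026.
\bibitem{SCA} T. Strecker, M. Cantoni, and O. M. Aamo, ``Event-triggered boundary control of $2\times2$ semilinear hyperbolic systems,'' arXiv:2203.09061, 2022.
\bibitem{bressan} A. Bressan, \emph{Hyperbolic Systems of Conservation Laws: The One-Dimensional Cauchy Problem}. Oxford Univ. Press, 2000.
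\bibitem{girard} A. Girard, ``Dynamic triggering mechanisms for event-triggered control,'' \emph{IEEE Trans. Autom. Control}, vol. 60, pp. 1992--1997, 2015.
\bibitem{LRT} H. Logemann, R. Rebarber, and S. Townley, ``Generalized sampled-data stabilization of well-posed linear infinite-dimensional systems,'' \emph{SIAM J. Control Optim.}, vol. 44, pp. 1345--1369, 2005.
\bibitem{logemann} H. Logemann, ``Stabilization of well-posed infinite-dimensional systems by dynamic sampled-data feedback,'' \emph{SIAM J. Control Optim.}, vol. 51, pp. 1203--1231, 2013.
\end{thebibliography}

\end{document}
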